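# Restricted Chase Termination for Sorted Weakly Guarded Single-Head Rules: Boundedness and Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The skolem chase of a set of existential rules terminates on all databases exactly when the depth of its nulls is bounded independently of the database. Hierarchies of bounded rule sets carry this idea over to the restricted chase, where boundedness is in general only sufficient for termination. We prove that it is also necessary for constant-free single-head rules that are *sorted weakly guarded*: each position holds either objects or data values, only objects are invented, and only objects need a guard. These rules include Datalog and single-head guarded rules, and they express the same queries as weakly guarded rules. We conclude that all-instance restricted chase termination is decidable for them, is determined by finitely many computable critical databases, and implies chase sequences of polynomial length. Termination becomes undecidable if one head may have two atoms. Without guards, terminating single-head rules can be unbounded. Weakly guarded rules that mix the two sorts remain open.

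**Keywords:** Existential Rules, Restricted Chase, Termination Analysis, Critical Databases

## 1 Introduction

Existential rules, also called tuple-generating dependencies, are used in data exchange and in ontological query answering. The chase repairs violations of such rules by adding atoms, with fresh nulls for the existential variables. If it stops, queries can be answered on its result. One therefore wants to know in advance whether it stops on every database.

For the skolem chase, Marnette (2009) showed that a single critical database is the worst case. Termination on all databases then amounts to a uniform bound on the depth of nulls. The restricted chase skips a rule application whose head is already satisfied. It terminates more often, but its behavior depends on the order of applications, and Marnette's argument fails. Karimi, Zhang and You (2020) recovered part of the picture with restricted critical databases and a hierarchy of $\delta$-bounded rule sets. Their conditions are sufficient for termination. We ask when boundedness is also necessary.

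The obstacle is that the restricted chase can treat the data as a supply that runs out. Consider the following variant of the set construction of Krötzsch, Marx and Rudolph (2019):

$$\begin{array}{ll}
r_1:& \mathrm{Node}(u),\mathrm{Val}(y)\to\exists v\,N(u,y,v)\\
r_2:& N(u,y,v)\to N(v,y,v)\\
r_3:& N(v,y,v)\to\mathrm{Node}(v)\\
r_4:& N(u,y,v),N(u,y',u)\to N(v,y',v)
\end{array}$$

Here $u,v$ range over objects and $y,y'$ over data values. A loop $N(v,y,v)$ prevents $r_1$ from using $y$ at $v$. If $r_2,r_3,r_4$ have priority, no value is used twice along a path of nulls. The chase then always stops, at a depth that grows with the database. If $r_4$ lags behind, two values can alternate forever. In this example it is easy to make the chase forget a value. In general, rule bodies can force the chase to derive the atoms that record earlier uses.

We show that, when objects are guarded, no such bookkeeping can enforce termination at unbounded depth. Our results, all for constant-free rules, are as follows.

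1. A sorted weakly guarded single-head rule set terminates under the restricted chase on all databases if and only if its null depth is uniformly bounded (Theorem 1).
2. For these rule sets termination is decidable. It coincides with $\delta$-boundedness for one computable function $\delta$, and it is determined by finitely many critical databases (Theorem 11). The proof gives no elementary bound on $\delta$.
3. With one two-atom head, termination of sorted weakly guarded rules is undecidable (Theorem 12). Without guards, Theorem 1 fails even for sorted single-head rules (Proposition 13).

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 develops a way of reusing data values. Sections 5 and 6 apply it, first to paths of nulls that carry few values and then to arbitrary paths. Section 7 gives the decision procedure, Section 8 examines the limits of the result, and Section 9 concludes.

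## 2 Preliminaries

### 2.1 The Restricted Chase

A *rule* has the form $\phi(\mathbf x,\mathbf y)\to\exists\mathbf z\,\psi(\mathbf x,\mathbf z)$, where $\mathbf x$ is the *frontier*. Rules have nonempty bodies and no constants. Except in Theorem 12, the head is a single atom. For a finite rule set $R$, let $\|R\|$ be its size and let $w\ge1$ bound its arities.

A *step* is a rule together with a substitution for its body variables. Its *request* consists of the rule and the images of the frontier. An atom *meets* the request if it is an instance of the head with these frontier images. The *output* of the step is the head in which each existential variable is replaced by a skolem term over the frontier images. Skolem terms are called *nulls*, and their *depth* is their nesting depth. The *skolem chase* closes a database under all steps.

A *derivation* from an instance $I$ is a finite or infinite sequence of steps, each of which adds its output. Each step must have its body in the current instance and its request unmet there. A *model* is an instance that meets the request of every step whose body it contains. A derivation is *fair* if its result is a model.

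The set $R$ is *terminating* if no database has a fair infinite derivation. It is *bounded* if some number bounds the depth of all nulls in all derivations from all databases. It is *$\delta$-bounded* if $\delta(\|R\|)$ is such a number. We use two results of Gogacz, Marcinkowski and Pieris (2020, Theorems 4.1 and 5.1) on single-head rules.

- **(G1)** If a database has an infinite derivation, it has a fair infinite derivation.
- **(G2)** Termination is decidable for guarded rules, in which some body atom contains all body variables.

By (G1), a terminating rule set has no infinite derivation from any finite instance. In particular, every finite instance can be chased to a finite model.

### 2.2 Sorted Weakly Guarded Rules

**Definition 1.** A rule set is *sorted weakly guarded* if the predicate positions can be divided into *object* positions and *value* positions so that, in every rule,

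1. each variable occurs in positions of one sort only;
2. all existential variables are object variables;
3. some body atom, the *guard*, contains all object variables of the body.

We may assume that databases respect the sorts, since splitting a constant into an object and a value changes no derivation. Let $V$ be a countably infinite set of values. For $S\subseteq V$, let $I|_S$ consist of the atoms of $I$ whose values all lie in $S$. An atom that meets a request contains only the values of that request. Hence:

**(P)** Every derivation from $I|_S$ is a derivation from $I$.

Homomorphisms respect sorts but may move constants. We always say what they fix.

Datalog is the case without objects, and guarded rules are the case without values. In a *weakly guarded* set (Calì, Gottlob and Kifer 2013), a guard covers the *harmful* variables, which are those that a position analysis allows to bind nulls. Such a set can be made sorted. For each rule and each set of its harmful variables, declare these and the existential variables to be objects, and annotate every predicate with its object positions. The skolem chase is unchanged up to annotations. Thus the two languages express the same queries, and query answering has ExpTime-complete data complexity in both. The translation need not preserve restricted chase termination, because a value can no longer witness an existential variable.

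## 3 Earlier Developments and Related Work

All-instance chase termination is undecidable (Gogacz and Marcinkowski 2014). For the restricted chase with arbitrary heads it is $\Pi^1_1$-complete (Carral et al. 2025). Decidable query answering does not make it decidable (Larroque and Manière 2026).

For the skolem chase, bounded rule sets were studied by Zhang, Zhang and You (2015), and termination is decidable for weakly guarded rules (Calautti, Gottlob and Pieris 2015). Both results rest on Marnette's critical database, which identifies all constants. The example in Section 1 shows why this is unsound for the restricted chase: one value gives termination and two do not.

For the restricted chase, sufficient conditions were given by Carral, Dragoste and Krötzsch (2017) and by Karimi, Zhang and You (2020). Termination is known to be decidable for single-head linear rules (Leclère et al. 2019), single-head guarded and sticky rules (Gogacz, Marcinkowski and Pieris 2020), and multi-head linear rules (Gerlach et al. 2025). None of these classes contains Datalog.

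The guarded case is the closest to ours. There, a subtree of the chase shares boundedly many terms with the rest, which permits a reduction to monadic second-order logic on trees. In our setting every subtree shares all the values, whose number is not fixed.

Several ingredients below are borrowed. The tree structure of the chase is that of Calì, Gottlob and Kifer (2013). Postponing extra steps until they are harmless, and describing derivations by an acyclic precedence relation, are ideas of Gogacz, Marcinkowski and Pieris (2020). Unravelling of proof trees is familiar from Datalog containment (Chaudhuri and Vardi 1997). Our recurrence arguments use minimal sets, as in topological dynamics (Furstenberg 1981).

## 4 Critical Databases and Shields

**Theorem 1.** *A constant-free, single-head, sorted weakly guarded rule set is terminating if and only if it is bounded.*

A bounded set is terminating, since only finitely many atoms can be derived from a database. For the converse, we fix a terminating set $R$ of this kind throughout Sections 4–6.

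### 4.1 The Tree of Nodes

Consider the skolem chase of a database. A *node* is the output of a step that introduces nulls, and it is the *birth node* of those nulls. The other objects of a node $\alpha$ form the set $\mathrm{old}(\alpha)$.

If a set of objects of one atom contains a null, then it lies in the birth node of any of its deepest nulls. Indeed, either the set contains a null introduced by the step that first produced the atom, or it lies in the guard of that step and induction applies.

The *parent* of $\alpha$ is the birth node of a deepest null in $\mathrm{old}(\alpha)$, if there is one. It contains all of $\mathrm{old}(\alpha)$. The nodes thus form a forest, and within one tree the nodes containing a given object form a subtree.

A null is *$\alpha$-inner* if it is born at $\alpha$ or at a descendant. An atom or request is $\alpha$-inner if it contains such a null, and a step is $\alpha$-inner if its request is. Let $\mathrm{In}(\alpha)$ be the set of $\alpha$-inner atoms of the chase. Let $T_\alpha$ be the set of its atoms whose objects all lie in $\mathrm{old}(\alpha)$.

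**Lemma 2.**

*(a) Every object of an $\alpha$-inner atom is $\alpha$-inner or lies in $\mathrm{old}(\alpha)$.*

*(b) $\mathrm{In}(\alpha)\cup T_\alpha$ is the closure of $\{\alpha\}\cup T_\alpha$ under $\alpha$-inner steps.*

*(c) The $\alpha$-inner steps of a derivation that produces $\alpha$ form a derivation from $\{\alpha\}\cup T_\alpha$.*

*Proof.* The objects of an inner atom lie in one node, which must be $\alpha$ or a descendant. Following parents up to $\alpha$ gives (a). The guard of an inner step is inner, so by (a) its body lies in $\mathrm{In}(\alpha)\cup T_\alpha$. Inner atoms other than $\alpha$ are produced only by inner steps, and inner requests are met only by inner atoms. This gives (b) and (c). ∎

**Definition 2.** For a node $\alpha$, the *critical instance* $I^\alpha$ consists of $\alpha$ and all atoms over $V$, $\mathrm{old}(\alpha)$ and one further object $*$. The objects in $\mathrm{old}(\alpha)$ are regarded as constants. The *world* $\mathrm{Ch}(\alpha)$ is the closure of $I^\alpha$ under $\alpha$-inner steps. A *state* is a subset of the world that extends $I^\alpha$ by finitely many atoms and contains the birth nodes of its nulls.

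A world is a model, because $I^\alpha$ meets all requests without nulls. Its nodes form a tree with root $\alpha$, and Lemma 2 holds in it with the same proof. From now on, $T_\beta$ and $\mathrm{In}(\beta)$ are taken in the world under discussion.

The derivation in Lemma 2(c) is also a derivation from $I^\alpha$. For each node $\beta$ of a world there is a *natural homomorphism* from that world to $\mathrm{Ch}(\beta)$. It fixes all values, $\mathrm{old}(\beta)$ and the $\beta$-inner nulls, and sends every other object to $*$.

A nonempty set $S\subseteq V$ *supports* $\alpha$ if it contains the values of $\alpha$ and every map $V\to V$ that fixes $S$ sends $T_\alpha$ into itself. Supersets of $S$ then support $\alpha$ too.

Relative to $\alpha$ and $S$, an inner null is *public* if all nodes from $\alpha$ to its birth node have their values in $S$. An inner atom or request is public if its values lie in $S$ and its inner nulls are public. A step is public if its request is. All other inner nulls, atoms, requests and steps are *private*. Private requests are met only by private atoms.

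If $S$ supports $\alpha$, a map of $V$ that fixes $S$ extends to an endomorphism of $\mathrm{In}(\alpha)\cup T_\alpha$ that fixes the public atoms. Hence $S$ supports every public descendant of $\alpha$.

**Lemma 3.** *Let $S$ support $\alpha$, and let $J$ be a model containing $T_\alpha|_S$. Let $\mathcal N$ be a subtree of public nodes with root $\alpha$. Every homomorphism $\mathcal N\to J$ that fixes $S$ and $\mathrm{old}(\alpha)$ extends to $\mathrm{In}(\alpha)$. In particular, if $\mathcal N\subseteq J$, then $J$ contains every atom of the world whose values lie in $S$ and whose objects occur in $\mathcal N$.*

*Proof.* Send the values outside $S$ into $S$. This maps $T_\alpha$ into $J$. Now follow the steps in Lemma 2(b). The image of each body lies in $J$, so some atom of $J$ meets the image of the request. Use that atom to map the new nulls, unless they are mapped already. ∎

A derivation from a subset of a state $I$, carried out in isolation with fresh nulls, can be *replayed* in $I$. For each step in turn, take its image and apply it if its request is unmet. Then *choose* an atom that meets the request, and map the fresh nulls accordingly. The replay extends $I$ by a derivation that adds only chosen atoms. It maps the isolated result into the new state and fixes the initial subset.

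### 4.2 Reusing Values

Suppose that the values in a set $Y$ have been used earlier, but not below $\alpha$. To use them below $\alpha$, we must first derive the atoms of $T_\alpha$ that mention them. This may require steps below $\alpha$, and those steps may block the ones we wish to perform. A shield confines this interference.

**Definition 3.** A *shield* for $\alpha$ and $S$ in a state $I$ is an idempotent map $\rho$ on objects that fixes all objects that are not $\alpha$-inner and sends $\mathrm{In}(\alpha)|_S$ into $I$.

Any homomorphism $h:\mathrm{In}(\alpha)\to I$ that fixes $S$ and $\mathrm{old}(\alpha)$ yields a shield. Extend $h$ by the identity on the remaining objects. Since $I$ has finitely many objects, some positive power of $h$ is idempotent on objects, and this power is a shield. The inner nulls that it fixes lie in the image of $h$.

**Lemma 4.** *Let $I$ be a state, $\alpha\in I$ a node, and $S,Y$ disjoint finite sets of values. Let "inner" and "public" refer to $\alpha$ and $S$. Assume that*

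1. *$S$ supports a proper ancestor $\alpha'$ of $\alpha$ and contains the values of all nodes from $\alpha'$ to $\alpha$, and $T_{\alpha'}|_{S\cup Y}\subseteq I$;*
2. *no inner atom of $I$ has a value in $Y$;*
3. *$\rho$ is a shield for $\alpha$ and $S$ in $I$.*

*Let $A\subseteq I$ be a set of public inner atoms that contains $\alpha$ and the birth nodes of its inner nulls. Let $\mathcal D$ be a finite derivation from $T_\alpha\cup A$, made of inner steps with values in $S\cup Y$, none of whose public requests is met in $I$.*

*Call a null* protected *if it occurs in $A$ and is moved by $\rho$, or if a protected step introduces it. Call a step of $\mathcal D$* protected *if its request contains a protected null.*

*Then some derivation from $I$ with values in $S\cup Y$ performs all protected steps in order, and otherwise adds no atom containing a protected null.*

*Proof.* By assumptions 2 and 3, $\rho$ retracts $I|_{S\cup Y}$ onto a subset $J_0$ that contains all its non-inner atoms. Chase $J_0$ to a finite model $J$. This is also a derivation from $I$. Indeed, suppose an atom $\gamma\in I$ met one of its requests. Then $\gamma\in I|_{S\cup Y}$ and $\rho$ fixes the request, so $\rho(\gamma)\in J_0$ would meet it too.

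By assumption 1 and Lemma 3, $T_\alpha|_{S\cup Y}\subseteq J$. Moreover, $\rho$ maps all public nodes into $J$. Lemma 3 extends this map to a homomorphism $\mathrm{In}(\alpha)\to J$ that fixes $S\cup Y$. Consequently:

(∗) $J$ contains every atom of the world whose values lie in $S\cup Y$ and whose objects lie in $\mathrm{old}(\alpha)$ or are public nulls fixed by $\rho$.

No request of $\mathcal D$ is met in $I$. For public requests this is assumed. A private request contains a value in $Y$, or a null born at or below an inner node with such a value, so assumption 2 applies. Hence the nulls introduced by $\mathcal D$ do not occur in $I$.

Also, $J$ contains no protected null. Those of $A$ are moved by $\rho$. Any other would have its birth node in $J$, and that node contains an earlier protected null.

Call the unprotected nulls introduced by $\mathcal D$ *loose*. No atom contains both a loose and a protected null. Otherwise both would lie in the birth node of the deeper one. That node is not in $A$, which has no loose nulls. It does not introduce loose nulls, since its request would then contain a protected null. So it comes from a protected step whose request contains both kinds of null. This gives a shallower such pair, and the descent cannot continue forever.

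Now perform the protected steps on $I\cup J$. The guard of such a step contains a protected null, so its body contains no loose null. Its body atoms with a protected null lie in $A$ or are outputs of earlier protected steps. Its other body atoms lie in $J$ by (∗). Its request is unmet in $I$ and in $J$. It is unmet by the earlier outputs because $\mathcal D$ is a derivation. ∎

## 5 Paths with Boundedly Many Values

**Proposition 5.** *For every $s$ there is a number $b(s)$ such that every path of nodes that is produced by a derivation and contains at most $s$ distinct values has length at most $b(s)$.*

This does not follow directly from termination, because the derivation may use arbitrarily many values away from the path.

By Lemma 2(c), we may assume that the derivation starts from $I^{\alpha_0}$, where $\alpha_0$ is the first node of the path. There are finitely many such nodes up to renaming. So fix $\alpha_0$ and a finite nonempty set $S$ containing its values. Suppose that derivations from $I^{\alpha_0}$ produce public nulls of unbounded depth. We shall construct an infinite derivation from a finite instance.

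The set $S$ supports every public node. Two public nodes $\alpha,\beta$ have the same *kind* if a bijection of their objects carries $\alpha$, $\mathrm{old}(\alpha)$ and $T_\alpha$ to $\beta$, $\mathrm{old}(\beta)$ and $T_\beta$. By Lemma 2(b), it extends to an isomorphism of their inner parts. There are finitely many kinds, since $T_\alpha$ is determined by its atoms over $S$ and $w$ further values.

### 5.1 Installing a Shield

Let $E$ be an ordered set of $\alpha$-inner atoms. If a request $q$ is met in $E$, let $\mathrm{first}(q)$ be the first atom that meets it. Let $G_0(E)$ be the set of objects of $\alpha$. Obtain $G_{k+1}(E)$ by adding the objects of $\mathrm{first}(q)$ for all such requests $q$ over $G_k(E)\cup S$.

The size of $G_k(E)$ is bounded in terms of $R$, $S$ and $k$. Appending atoms to $E$ can only enlarge it.

**Lemma 6.** *There is a number $N$ with the following property. Let $I$ be a state, $\alpha\in I$ a public node, and $E$ the set of $\alpha$-inner atoms of $I$, in any order. Then a derivation with values in $S$ extends $I$ to a state with a shield for $\alpha$ and $S$. Every inner null of $I$ that occurs in an added atom, or is fixed by the shield, lies in $G_N(E)$.*

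*Proof.* Let $\alpha_0,\dots,\alpha_m=\alpha$ be the path to $\alpha$. Chase each instance $\{\alpha_i\}\cup T_{\alpha_i}|_S$ in isolation to a model $U_i$. These instances have bounded size, so a fixed number $B$ of steps suffices. By Lemma 3, $U_i$ contains $T_{\alpha_{i+1}}|_S$ for $i<m$.

We can therefore replay these derivations in $I$, in order. We choose $\mathrm{first}(q)$ whenever it is defined, and we always choose the same atom for the same request. Lemma 3 maps $\mathrm{In}(\alpha)$ into $U_m$ and hence into the new state. This yields a shield.

Let $H_0$ be the set of objects of $\alpha$. Obtain $H_{k+1}$ by adding the objects of the atoms chosen for requests over $H_k\cup S$. If the atom chosen at the $k$-th step of a replay is inner, then its request is over $H_{k-1}\cup S$. This follows by induction, since each object of the request occurs in $\alpha$ or in an inner atom chosen earlier in that replay. The size of $H_B$ is bounded in terms of $R$ and $S$. So at most $N$ distinct requests have an inner chosen atom, where $N$ does not depend on $m$ or $I$.

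List these requests in order of first use. We claim that the objects of the $k$-th chosen atom that occur in $I$ lie in $G_k(E)$. By induction, the objects of the $k$-th request $q$ that occur in $I$ lie in $G_{k-1}(E)$. The chosen atom is $\mathrm{first}(q)$, or an atom chosen earlier, or a new output. The claim holds in each case, and the lemma follows. ∎

### 5.2 A Recurrent Trace

We next record the public effects of a derivation and hide its private steps. A *configuration* at a public node $\alpha$ is a pair $(A,Z)$. Here $A$ is a finite set of public inner atoms, and $Z$ is a set of requests over $S$ and the objects of $A$.

There is a *move* from $(A,Z)$ to $(A\cup\{\gamma\},Z')$ if $Z\subseteq Z'$ and some derivation of inner steps from $T_\alpha\cup A$, called a *justification*, satisfies the following conditions.

- All its steps but the last are private.
- The last step is public, has output $\gamma$, and has its request outside $Z$.
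- $Z'$ contains every request over $S$ and the objects of $A\cup\{\gamma\}$ that is met by one of its outputs.

A *trace* is a sequence of configurations $(A_0,Z_0),(A_1,Z_1),\dots$ linked by moves, with $A_0=\{\alpha\}$. Each configuration has finitely many successors. We need three observations.

First, every derivation of inner steps from $\{\alpha\}\cup T_\alpha$ gives a trace with one move per public step. Let $Z_k$ consist of the eligible requests that are met by inner atoms after the $k$-th public step. Justify that move by all earlier private steps. Our supposition and König's lemma therefore give an infinite trace.

Second, every trace is *realized* by a derivation. Permute $V\setminus S$ in the justifications so that no two of them share a value outside $S$, and concatenate them. A private request cannot be met by the outputs of another justification. A public request met by an earlier justification would belong to the current set $Z$.

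Third, a trace $X$ has a *restriction* $X|\beta$ to each node $\beta$ that it produces. Start at the move that produces $\beta$, and keep the later moves with $\beta$-inner output. In each configuration, keep the $\beta$-inner atoms and the requests over their objects and $S$. By Lemma 2, the $\beta$-inner steps of the old justifications justify the new moves.

A finite trace *occurs in $X$ at $\beta$* if an isomorphism between nodes of the same kind carries it to a prefix of $X|\beta$.

**Lemma 7.** *There is an infinite trace $X$ each of whose finite prefixes occurs in $X$ at infinitely many nodes.*

*Proof.* Fix one node of each kind. The infinite traces at these nodes form a compact space. For a trace $X$ in this space, let $\omega(X)$ consist of those members all of whose finite prefixes occur in $X$ at infinitely many nodes.

The set $\omega(X)$ is closed. It is also nonempty: the nodes of $X$ form an infinite finitely branching tree, and the restrictions along an infinite branch have an accumulation point. If $X'\in\omega(X)$, then $\omega(X')\subseteq\omega(X)$, because each occurrence in $X'$ is witnessed by a finite prefix of $X'$.

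By compactness and Zorn's lemma, there is a minimal nonempty closed set $\Omega$ such that $\omega(X)\subseteq\Omega$ for all $X\in\Omega$. For $X\in\Omega$, minimality gives $\omega(X)=\Omega$. Hence $X\in\omega(X)$. ∎

### 5.3 Proof of Proposition 5

Take such a trace $X=(A_t,Z_t)_{t\ge0}$ at a node $\alpha$, and fix a realization. For each $n$, choose a node $\gamma_n\notin A_n$ at which the first $n$ moves occur. For $t\le n$, let $E_n(t)$ list the $\gamma_n$-inner atoms of the realization up to move $t$ of $X|\gamma_n$, in order of production. Its public atoms form a copy of $A_t$. Let $P_n(t)$ be the set of objects of $A_t$ whose copies lie in $G_N(E_n(t))$.

Pass to a subsequence along which, for each $t$, the set $P_n(t)$ is eventually constant, say equal to $P(t)$. The sets $P(t)$ increase with $t$ and have bounded size. So they eventually equal one finite set $P$.

No request is used twice in $X$. We can thus fix $t$ such that $P(t)=P$ and every move after $t$ has a null outside $P$ in its request. Then fix $n\ge t$ with $P_n(t)=P$, and put $E=E_n(t)$.

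Let $\mathcal D$ be the part of the realization that begins after move $t$ and ends when $E$ is complete. It is a derivation from $T_\alpha\cup A_t$. It produces all of $E$, because $\gamma_n\notin A_t$. Choose disjoint finite sets $Y_0,Y_1\subseteq V\setminus S$, each large enough to hold the values of $\mathcal D$ outside $S$.

Call a state *ready* if it has a public node $\beta$, of the kind of $\gamma_n$, whose inner atoms are exactly a copy of $E$ with values in $S\cup Y_i$ for some $i\in\{0,1\}$. A ready state exists: add to $I^{\alpha_0}$ the ancestors of $\gamma_n$ and a suitably renamed copy of $E$.

Consider a ready state. Identify $\beta$ with $\alpha$ so that its public inner atoms become $A_t$. Install a shield by Lemma 6, and rename the values of $\mathcal D$ outside $S$ injectively into $Y_{1-i}$. Assumptions 1–3 of Lemma 4 hold with $\alpha'=\alpha_0$ and $Y=Y_{1-i}$.

We show by induction that every public step of $\mathcal D$ is protected and has its request unmet in the present state. The copy of $E$ does not meet the request, since the request would then belong to $Z_t$. The request also contains a null $z\notin P$, and there are two cases.

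- If $z$ occurs in $A_t$, then by Lemma 6 the shield moves $z$ and no added atom contains $z$.
- Otherwise an earlier public step introduces $z$. By induction, $z$ is protected and does not occur in the state.

So Lemma 4 applies. The step producing $\gamma_n$ is protected, and hence so are all $\gamma_n$-inner steps. We reach another ready state, at the copy of $\gamma_n$, with the roles of $Y_0$ and $Y_1$ exchanged.

Repeating this gives an infinite derivation that uses only values in $S\cup Y_0\cup Y_1$. It is therefore a derivation from a finite instance, which contradicts termination. ∎

## 6 Arbitrary Paths

Suppose now that $R$ is unbounded. We shall produce arbitrarily long paths with a fixed number of values, contrary to Proposition 5.

### 6.1 Forgetting Distant Values

A *word* is a path of nodes produced by some derivation, taken up to renaming of terms. Each node remembers its rule. There are finitely many words of each length, and there are words of every length.

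Let $k$ be maximal such that arbitrarily long words have $k$ objects common to all their atoms. Consider the bi-infinite sequences with $k$ common objects all of whose finite segments are words. They form a nonempty compact shift-invariant set. Fix a member of a minimal closed invariant subset, and call its finite segments *factors*. By minimality, every factor occurs, up to renaming, in every sufficiently long factor.

Call the $k$ common objects and $*$ *permanent*. By the maximality of $k$, there is a number $\lambda$ such that every other object occurs in fewer than $\lambda$ consecutive atoms.

For a factor $u$, let $\tau(u)$ be the set $T$ of its last atom, computed in the world of its first atom. Every map of $V$ that fixes the values of $u$ sends $\tau(u)$ into itself. The natural homomorphism shows that $\tau(vu)\subseteq\tau(u)$ whenever $vu$ is a factor.

**Lemma 8.** *There is $\kappa$ such that $\tau(vu)=\tau(u)$ whenever $vu$ is a factor and $|u|\ge\kappa$.*

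*Proof.* Reserve a set $F$ of $w$ values that no factor uses. Let $u_0$ be a factor and $V_0=\emptyset$. For $i=0,\dots,w$, choose a factor $u_{i+1}$ that ends in $u_i$ and makes the finite set $\tau(u_{i+1})|_{V_i\cup F}$ minimal under inclusion. Let $V_{i+1}$ be the set of values of $u_{i+1}$.

Put $u^*=u_{w+1}$. Let $vu^*$ be a factor and let $\varphi\in\tau(u^*)$. The atom $\varphi$ has at most $w$ values, so it avoids one of the $w+1$ sets $V_{i+1}\setminus V_i$. Rename its values outside $V_i$ injectively into $F$, obtaining $\varphi'$. These values do not occur in $u_{i+1}$, so $\varphi'\in\tau(u_{i+1})$. By minimality, $\varphi'\in\tau(vu^*)$. Mapping $F$ back gives $\varphi\in\tau(vu^*)$.

Thus $\tau(vu^*)=\tau(u^*)$. By Lemma 2(b), the set $T$ of a node determines the sets $T$ of its descendants. So it suffices to take $\kappa$ such that every factor of length $\kappa$ contains $u^*$. ∎

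We take $\kappa>b(0)$. A *chain* $\beta_1,\beta_2,\dots$ is obtained from a finite or right-infinite segment of our sequence by changing values. The change must be an injective renaming on any $\kappa+1$ consecutive atoms. By induction, Lemmas 2(b) and 8 show that a chain is a path in $\mathrm{Ch}(\beta_1)$, with

$$T_{\beta_j}=\tau(\beta_{j-\kappa+1}\cdots\beta_j)\qquad(j\ge\kappa).$$

Hence the set $S_j$ of values of these $\kappa$ atoms supports $\beta_j$. For $j<\kappa$, the set $S_j:=S_\kappa$ does so.

Call two non-permanent objects of the world *adjacent* if they occur in a common atom. Distances refer to this graph. A non-permanent object of $\mathrm{old}(\beta_j)$ is $\beta_{j-\lambda}$-inner. Lemma 2(a) therefore gives, for $j>\lambda h$:

**(D)** Every object within distance $h$ of a $\beta_j$-inner null is $\beta_{j-\lambda h}$-inner.

### 6.2 An Irreversible Fold

Choose $B$ such that every instance with at most $w$ objects and $(\kappa+1)w$ values can be chased to a model in at most $B$ steps. Put

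$$\ell=b(\kappa w),\qquad c=2\lambda\ell,\qquad p=\lambda(\ell+B+1),\qquad L=2c+2\ell+p+\kappa.$$

The *scope* of position $j$ in a chain is $\beta_{j-L}\cdots\beta_{j+\ell}$. Suppose that it is a factor. Let $j^+$ be the first position after $j$ with a value outside $S_j$. By Proposition 5, $j^+\le j+\ell$. The *block* at $j$ is $\beta_j\cdots\beta_{j^+-1}$.

**Definition 4.** A *block map* at $j$ is a homomorphism $e$ from the block to the world that fixes all values and $\mathrm{old}(\beta_j)$. It is a *fold* if, for each $\beta_i$ in the block, whenever it sends all of $\mathrm{old}(\beta_i)$ to permanent objects, it sends all objects of $\beta_i$ to permanent objects.

A fold is *reversible* if there is an endomorphism $f$ of $\mathrm{Ch}(\beta_{j-L})$ such that

- $f$ fixes all values, $*$, and the objects of $\beta_{j-L},\dots,\beta_{j-1}$;
- $f\circ e$ is the identity on $\mathrm{old}(\beta_{j^+})$.

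We record two consequences.

**(F1)** Each non-permanent object in the image of a fold is within distance $\ell$ of a non-permanent object of $\mathrm{old}(\beta_j)$. By (D), each image atom lies in $\mathrm{In}(\beta_{j-p})$ or has only permanent objects. So the folds at $j$ are the same in all worlds $\mathrm{Ch}(\beta_i)$ with $i\le j-p-\kappa$.

**(F2)** Suppose a block map in such a world sends all of $\mathrm{old}(\beta_i)$ to permanent objects, for some $i$ with $j<i\le j^+$. Then there is an irreversible fold at $j$. Take the least such $i$, and send all nulls born from $\beta_i$ onwards to $*$. This gives a fold that sends a non-permanent object of $\mathrm{old}(\beta_{j^+})$ to a permanent one.

**Lemma 9.** *Some factor is a scope with an irreversible fold.*

*Proof.* Suppose not. Rename the values of a right-infinite segment greedily from left to right, recycling a name once it has been unused for $L+\ell$ positions. This gives an infinite chain $\beta_1,\beta_2,\dots$ over a finite set $C$ of values, all of whose scopes are factors.

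Put $j_0=L+1$, $j_{n+1}=j_n^+$ and $W_n=\mathrm{Ch}(\beta_{j_n-L})$. Chase $I^{\beta_1}|_C\cup\{\beta_1,\dots,\beta_{j_0}\}$ to a finite model $U\subseteq W_0$. Lemma 3 gives a homomorphism $e$ from the whole chain to $U$ that fixes $C$ and $\beta_1,\dots,\beta_{j_0}$.

*Local inverses.* We construct homomorphisms $f_n:U\to W_n$ that fix all values and $*$, such that

$$f_n\circ e\ \text{ fixes }\ \mathrm{old}(\beta_{j_m})\quad\text{whenever } j_n-L\le j_m\le j_n.$$

Let $f_0$ be the inclusion. Given $f_n$, the map $f_n\circ e$ is a block map at $j_n$. By (F2) it is a fold, so some $f$ reverses it. Let $f_{n+1}$ be $f\circ f_n$ followed by the natural homomorphism $W_n\to W_{n+1}$.

*A short return.* For each $i\ge j_0$, choose a node $\nu_i$ of $U$ that contains all objects of $e(\beta_i)$ other than $*$. Every node on the tree path from $\nu_{i-1}$ to $\nu_i$ contains $e(\mathrm{old}(\beta_i))\setminus\{*\}$. List these paths one after another, and label the entries of this path by $i$. From one entry to the next, either the node moves along an edge or the label increases by one, but not both.

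Since $U$ is finite, two entries have the same node $\nu$ and labels $i,i'$ with $i'-i\ge c$. Take two such entries that are closest in the list. They are not consecutive, since $c\ge2$. The node $\nu$ must occur between them. Otherwise the walk would leave and re-enter $\nu$ through the same neighbor, which would give a closer pair. Minimality now implies $i'-i<2c$.

*The contradiction.* Choose $m,n$ with $j_m\le i<j_{m+1}$ and $j_{n-1}<i'\le j_n$. Then $c\le j_n-j_m<2c+2\ell$. The map $e'=f_n\circ e$ is a block map at each of $j_m,\dots,j_{n-1}$. By the choice of $L$, (F2) applies to these maps in $W_n$.

So for each $t$ with $j_m\le t\le j_n$, the set $e'(\mathrm{old}(\beta_t))$ contains a non-permanent object $x_t$. The objects $x_t$ and $x_{t+1}$ share the atom $e'(\beta_t)$. The objects $x_i$ and $x_{i'}$ share the atom $f_n(\nu)$. Hence $x_{j_m}$ and $x_{j_n}$ are at distance at most $2\ell-1$.

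Now $x_{j_n}\in\mathrm{old}(\beta_{j_n})$ is $\beta_{j_n-\lambda}$-inner. By (D), $x_{j_m}$ is $\beta_{j_n-c}$-inner, and hence $\beta_{j_m}$-inner. But it lies in $\mathrm{old}(\beta_{j_m})$, a contradiction. ∎

### 6.3 Proof of Theorem 1

Fix a scope with an irreversible fold $e$. Let $\alpha_1\cdots\alpha_M$ be a long factor, produced by a finite derivation $\mathcal D$ from $I^{\alpha_1}$. Call a position *good* if its scope is the fixed one, up to renaming. Good positions occur with bounded gaps.

Let $s$ be a constant that exceeds the sizes of all sets of values called *small* below. Those sizes depend only on the gap bound, the scope and the fold, and not on $M$. Fix a set $C$ of $3s$ values.

We move from one good position $j$ to a later one. We maintain a state $I$ derived from $I^{\beta_1}$, a chain $\beta_1\cdots\beta_j\subseteq I$ with values in $C$, and an injective renaming $\sigma$ of the values of $\mathcal D$. They satisfy the following invariant.

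- The range of $\sigma$ meets $C$ in a small set.
- The segment $\beta_{j-L}\cdots\beta_j$ is the $\sigma$-copy of $\alpha_{j-L}\cdots\alpha_j$.
- The $\beta_j$-inner atoms of $I$ are exactly the $\sigma$-copies of the $\alpha_j$-inner atoms of $\mathcal D$.

At the first good position $j$, take $\mathcal D$ itself. Rename the values of $\alpha_1\cdots\alpha_j$ into $C$, and all its other values to values outside $C$.

Suppose that the invariant holds at $j$, and let $j'$ be the first good position with $j'\ge j+L$. The $\sigma$-copies of $\alpha_{j+1},\alpha_{j+2},\dots$ continue the chain, so $e$ is available as a fold at $j$.

Let $\mathcal N$ be the smallest subtree with root $\beta_{j-p}$ that contains $\beta_{j-1}$ and the birth nodes of all nulls in the image of $e$. It exists by (F1). Let $S$ be the small set of values in $\mathcal N$ and in $\beta_{j-L}\cdots\beta_j$.

Define a new injective renaming $\sigma'$ that agrees with $\sigma$ on the values of $\alpha_{j-\kappa+1}\cdots\alpha_j$. It sends the other values of $\mathcal D$ onto a set $Y$ that avoids $S$ and the range of $\sigma$. Among these, the values of $\alpha_j\cdots\alpha_{j'}$ go into $C$ and the rest go outside $C$. This is possible because $|C|=3s$.

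*Step 1: supplying the values above $\beta_j$.* We derive $T_{\beta_i}|_{C\cup S\cup Y}$ for $i=1,\dots,j-p$ in turn. For $i=1$ it is present already.

Let $\varphi$ be a required atom of $T_{\beta_{i+1}}$. Restrict $\{\beta_i\}\cup T_{\beta_i}$ to $S_i$ and the values of $\varphi$, and chase it to a model in at most $B$ steps. This model contains $\varphi$ by Lemma 3. Replay the derivation in $I$. For each request with only permanent objects, choose an atom with only permanent objects.

All non-permanent objects reached are then within distance $B$ of a non-permanent object of $\beta_i$. By (D), no $\beta_j$-inner atom is added.

*Step 2: building a shield from the fold.* Using (P), extend $I$ so that $J=I|_S$ is a finite model. Lemma 3 gives a homomorphism $g:\mathrm{In}(\beta_{j-p})\to J$ that fixes $S$ and $\beta_{j-p},\dots,\beta_{j-1}$. It also gives $T_{\beta_j}|_S\subseteq J$. Put $g(*)=*$.

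The map $g\circ e$ sends the block into $J$, so it extends to a homomorphism $h:\mathrm{In}(\beta_j)\to J$ that fixes $S$. Let $\rho=h^n$ be the resulting shield.

We claim that $\rho$ moves some object of $\mathrm{old}(\beta_{j^+})$. Suppose otherwise, and put $f=h^{n-1}\circ g$. This map sends $\mathcal N$ into $J$ and fixes $\beta_{j-p},\dots,\beta_{j-1}$. Moreover, $f\circ e$ is the identity on $\mathrm{old}(\beta_{j^+})$. Follow $f$ by the natural homomorphism into $\mathrm{Ch}(\beta_{j-L})$, and let it fix $\beta_{j-L},\dots,\beta_{j-p}$. Lemma 3, with supporting set $V$, extends this map on nodes to an endomorphism of $\mathrm{Ch}(\beta_{j-L})$ that fixes all values and $*$. That endomorphism reverses $e$, a contradiction.

*Step 3: continuing with the new values.* Let $A$ consist of the $\beta_j$-inner atoms in the copy of $\mathcal D$ that are public relative to $S_j$. It contains the block.

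Take the $\sigma'$-copies of the remaining $\alpha_j$-inner steps of $\mathcal D$. Since $S_j$ supports $\beta_j$ and public atoms meet no private request, they form a derivation from $T_{\beta_j}\cup A$. They are all private relative to $S$ as well, because $Y\cap S=\emptyset$.

Lemma 4 applies with $\alpha=\beta_j$ and $\alpha'=\beta_{j-p}$. By Step 2, the step that produces the new copy of $\alpha_{j^+}$ is protected. So are all steps inner for that copy. We thus obtain the $\sigma'$-copies of $\alpha_{j+1},\dots,\alpha_{j'}$. They extend the chain, because $\sigma'$ and $\sigma$ agree on its last $\kappa$ atoms. By the last clause of Lemma 4, the invariant holds at $j'$ with $\sigma'$.

This process continues until a bounded distance from $M$. As $M$ is arbitrary, finite derivations produce arbitrarily long paths with at most $3s$ values. This contradicts Proposition 5, so $R$ is bounded. ∎

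## 7 Deciding Termination

**Lemma 10.** *Given a single-head rule set $R$ and a number $d\ge1$, it is decidable whether some derivation from some database produces a null of depth $d$.*

*Proof.* Stop such a derivation at its first null of depth $d$, and unfold the last output into a finite proof tree. Each internal vertex carries a step, and its children carry the body atoms of that step.

Give each internal vertex its own copies of the constants of its step, including those inside skolem terms. For an internal child, identify its copies and its parent's copies of the constants in the child's atom. The renamed leaves form a database.

Order the renamed steps by the times of their originals, and omit repeated outputs. The result is a derivation. Indeed, suppose an earlier atom meets the request of a step. Its original meets the original request, so it must come from another copy of the same step. That copy has the same frontier images, and hence the same output.

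View this derivation as a structure whose elements are terms, atoms and steps. For each internal vertex, take a bag containing its step, all terms of depth at most $d$ over its constants, and all atoms over these terms. The bags containing a given term or atom form an intersection of subtrees. So the structure has treewidth bounded by a computable function of $R$ and $d$.

First-order logic can say that atoms are not duplicated, that steps match their rules, and that each non-database atom is the output of exactly one step. It can also say that each null is introduced once and lies outside the database, that no database atom meets the request of a step, and that some null has depth $d$.

Such a structure comes from a derivation exactly when the following precedence relation is acyclic. The body atoms of a step precede its output, and its output precedes every other atom that meets its request. Acyclicity is expressible in monadic second-order logic. Satisfiability for that logic over finite structures of a given treewidth is decidable (Courcelle 1990). ∎

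**Theorem 11.** *Termination is decidable for constant-free, single-head, sorted weakly guarded rule sets. There is a computable function $\delta$ such that the following are equivalent for every such set $R$:*

1. *$R$ is terminating.*
2. *$R$ is $\delta$-bounded.*
3. *No database $I^\alpha|_S$ has an infinite derivation, where $|S|=\delta(\|R\|)$ and $\alpha$ is a node with values in $S$. There are finitely many of these databases up to renaming.*

*For each fixed terminating $R$, the length of every derivation is polynomially bounded in the size of the database.*

*Proof.* Form $R_n$ by instantiating the value variables with $1,\dots,n$ in all ways and absorbing the values into the predicate names. To keep arities positive, add one fresh variable as a first argument to all atoms of each rule. Then $R_n$ is guarded, and its databases split into independent parts according to the first argument. So $R_n$ is terminating if and only if $R$ terminates on all databases with at most $n$ values. This is decidable by (G2).

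For $n=1,2,\dots$, test whether $R_n$ is non-terminating, and test by Lemma 10 whether depth $n$ is unreachable for $R$. By Theorem 1, one of the tests eventually succeeds, and it decides termination. Let $\delta(m)$ be the largest stopping index over the finitely many rule sets of size at most $m$, taken up to renaming. Then 1 and 2 are equivalent, and 1 implies 3.

If 1 fails, some database with at most $\delta(\|R\|)$ values has an infinite derivation. Its nodes form finitely many trees, one of which is infinite. Lemma 2(c), applied to the root of that tree, shows that 3 fails.

Finally, there are only polynomially many atoms over terms of a fixed depth. ∎

## 8 Discussion

The example in Section 1 shows that Theorem 1 fails if rules without existential variables are given priority. We now show that single heads and guards are needed as well. The first construction uses the emergency brake technique of Krötzsch, Marx and Rudolph (2019). For a head with several atoms, a request is met when the whole head maps into the instance.

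**Theorem 12.** *Termination is undecidable for constant-free sorted weakly guarded rule sets in which one head has two atoms and all other heads have one.*

*Proof.* Containment of Datalog queries is undecidable (Shmueli 1993). By marking answer variables and constants with unary predicates, we may take the programs to be Boolean and constant-free. Let $P_1,P_2$ be such programs, with disjoint intensional predicates and with goals $G_1,G_2$. Declare all their positions to be value positions.

Let $N$ have three object positions. In each rule of $P_1$, add an object argument $x$ to all intensional atoms, and add the guard $N(x,b,b)$, where $b$ is a variable. Keep $P_2$, and add

$$\begin{array}{l}
G_1(x),N(x,b,b)\to\exists z\,N(x,z,b),N(z,b,b),\\
G_2,N(x,b,b)\to N(b,b,b).
\end{array}$$

Suppose that some extensional database satisfies $P_1$ but not $P_2$. Add $N(a,o,o)$ for distinct constants $a,o$. The atom $N(o,o,o)$ is never derived. In a fair derivation, every $x$ with $N(x,o,o)$ receives $G_1(x)$, and then a fresh successor with the same property. So the derivation is infinite.

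Conversely, suppose that $P_1$ is contained in $P_2$ and that some fair derivation is infinite. The third position of $N$ holds only database constants, so the existential rule is applied to some null $x$. The proof of $G_1(x)$ shows that the extensional facts satisfy $P_1$, and hence $P_2$. Fairness yields $G_2$. It then yields $N(o,o,o)$ for each of the finitely many $o$ for which an atom $N(x',o,o)$ ever appears. From then on, $z=o$ meets every request of the existential rule. The other rules add only finitely many atoms, a contradiction. ∎

**Proposition 13.** *Some single-head rule set that satisfies conditions 1 and 2 of Definition 1 is terminating but unbounded.*

*Proof.* With $y$ as the only value variable, take

$$\begin{array}{l}
\mathrm{Ready}(u),\mathrm{Val}(y)\to\exists v\,N(u,y,v),\\
N(u,y,v)\to\mathrm{At}(v,v),\\
\mathrm{At}(u,v),N(v',y,v)\to N(u,y,u),\\
\mathrm{At}(u,v),N(v',y,v),N(u,y,u)\to\mathrm{At}(u,v'),\\
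\mathrm{At}(u,v),\mathrm{Start}(v)\to\mathrm{Ready}(u).
\end{array}$$

An $N$-atom that ends in a null is its birth node or a loop, and $\mathrm{Start}$ holds only for constants. So a proof of $\mathrm{Ready}(u)$ for a null $u$ walks through all nulls from $u$ up to the database. It requires $N(u,y,u)$ for every value $y$ on that path. Values therefore never repeat along a path, and every derivation is finite.

Now start from $\mathrm{Start}(a)$, $\mathrm{Ready}(a)$ and $\mathrm{Val}(1),\dots,\mathrm{Val}(n)$. Using the values in order, and deriving only the required loops, we reach depth $n$. ∎

## 9 Conclusion and Future Work

For constant-free, single-head, sorted weakly guarded rules, the bounded hierarchy of Karimi, Zhang and You captures all of restricted chase termination, and it does so at one computable level. Termination is decidable for these rules. It forces polynomial data complexity in a language that is otherwise ExpTime-complete.

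Two questions remain open. The first is the complexity of the decision problem, for which our compactness arguments give no elementary bound. The second is whether the sorts can be dropped. If a value may witness an existential variable, property (P) fails, and installing a shield may bring back values that we meant to retire. Our proof does not cover that case.
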